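\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}^{p-1}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bg}{\boldsymbol{\gamma}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\UF}{\mathrm{UF}}
\newcommand{\RD}{\mathrm{RD}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}\ }
\newcommand{\pend}{\hfill$\blacksquare$\par\medskip}

\begin{document}

\title{The trade-off between projection regression depth and regression depth, and estimators with guaranteed depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zuo (2020) ranked several fits of one data set by projection regression depth (PRD) and by regression depth (RD). The median induced by either depth came second under the other. This article asks how well a single fit can do under both depths, given $n$ observations, $p\ge2$ parameters and a design of full rank.

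The two depths can conflict almost completely. For $n\ge 2p+10$ there are samples in general position on which every fit with unfitness within a prescribed factor of the minimum has RD at most $p+3$.

The conflict eases at a definite rate when the median in the unfitness is lowered by $k$ ranks. If $\lfloor n/2\rfloor+1+k\le pn/(p+1)$, every sample has a fit with RD at least $(k+1)/(p-1)$ whose relaxed unfitness is at most the unfitness of the PRD median. Except possibly for the last $p$ values of $k$, this is optimal up to an additive $p+2$. In addition, the distance from the PRD median to some fit with RD at least $n/(2p)$ is at most the unstandardized unfitness of that median.

Both existence results follow from a local version of the centerpoint theorem for regression depth. This version also determines, up to an additive $p-1$, the RD that can be guaranteed by an estimator that resists $m\le(n-p)/2$ outliers at all samples in general position.

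\bigskip
\noindent{\bf Running title:} Trade-off between two regression depths.
\end{abstract}

\section{Introduction}

Zuo (2020) (Z20) studied the computation of the projection regression depth (PRD) and of its maximizer $\bb^*_{PRD}$. These were defined in Zuo (2018a) (Z18), following the P-estimates of Maronna and Yohai (1993) (MY93). Table 1 of Z20 scores four lines twice, by their unfitness (UF), which PRD decreases with, and by the regression depth (RD) of Rousseeuw and Hubert (1999) (RH99). Among 28 observations, the computed PRD median has UF $0.290$ and RD $11$, and an RD median has UF $0.350$ and RD $12$. The algorithm of Z20 also uses RD medians as candidates in its search for $\bb^*_{PRD}$.

This suggests a question. Does every sample have a fit that is deep in both senses, and if not, how much of one depth has to be given up to obtain the other?

Each depth has been studied on its own. Every sample has a fit with RD at least $\lceil n/(p+1)\rceil$. This centerpoint theorem was conjectured in RH99 and proved by Amenta, Bern, Eppstein and Teng (2000) (ABET00) and by Mizera (2002). Karasev (2008) and Schnider and Sober\'on (2023) (SS23) gave other proofs and extensions, and SS23 improved the bound to $\lfloor n/(p+1)\rfloor+1$. The theorem guarantees the RD median a breakdown point of about $1/(p+1)$ (Mizera (2002), Van Aelst et al.\ (2002)). The breakdown point of the PRD median tends to $1/2$ (MY93, Zuo (2018b)). These results do not relate the deep fit to any prescribed fit, and we know of no earlier bound that involves both depths.

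The first contribution of this article is a local centerpoint theorem. For $d\le\lceil n/(p+1)\rceil$, any fit can be replaced by a fit with RD at least $d$ so that all but $p(d-1)$ residuals stay put or move toward zero. The order statistics that define the unfitness lose at most $(p-1)(d-1)$ ranks in this replacement.

The second contribution is the answer to the question. A fit that is nearly optimal for both depths need not exist. In the worst case each unit of RD costs $p-1$ ranks, until RD reaches about $n/(2p+2)$. Allowing the unfitness to grow by an arbitrary factor does not lower this price.

The third contribution concerns robustness. The largest RD that can be guaranteed by an estimator with breakdown point $\alpha\le1/2$ at all samples in general position is, for fixed $p$, asymptotically $n\min\{(1-\alpha)/p,\,1/(p+1)\}$. An equivariant estimator attains it.

Section 2 recalls the two depths. Section 3 proves the local theorem and applies it to $\bb^*_{PRD}$. Section 4 gives the examples that show sharpness. Section 5 treats breakdown points, and Section 6 contains closing comments.

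We work with the model $y=\bw'\bb+e$, where $\bw=(1,\bx')'$ and $\bb$ lie in $\R^p$ and $p\ge2$. The sample is $\{(\bx_i',y_i),\ i=1,\dots,n\}$, and $r_i(\bb)=y_i-\bw_i'\bb$. \emph{The design is always assumed to have full rank}, that is, the $\bw_i$ span $\R^p$. A sample is in \emph{general position} if any $p$ of the $\bw_i$ are linearly independent and no hyperplane contains $p+1$ sample points. General position is assumed only where stated. An \emph{elemental fit} has zero residuals at $p$ observations with linearly independent $\bw_i$.

\section{The two depths and their induced medians}

For $\bv\in\R^p$ put $A(\bb,\bv)=\{i:\ r_i(\bb)\,\bw_i'\bv\ge0\}$. The regression depth of RH99, written as a count and in the form used by Mizera (2002), is
\[
\RD(\bb)=\min_{\bv\ne\mathbf 0}|A(\bb,\bv)|.
\]
An RD median is a maximizer of this function.

For $\bv$ in the unit sphere $\Sp$ and $\bw_i'\bv\ne0$, let $s_i(\bb,\bv)=r_i(\bb)/\bw_i'\bv$. The unfitness is
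\[
\UF(\bb)=\sup_{\bv\in\Sp}\Big|\mathop{\rm Med}_{\bw_i'\bv\ne0}s_i(\bb,\bv)\Big|,
\]
where Med is the ordinary sample median. Z18 and Z20 divide this by $S_y=\mathrm{MAD}\{y_i\}$, which does not depend on $\bb$. We leave that factor out, so that $\mathrm{PRD}(\bb)=1/(1+\UF(\bb)/S_y)$. Write $\UF^*=\inf_{\bb}\UF(\bb)$, and let $\bb^*_{PRD}$ be any minimizer.

We also need the order statistics next to the median. Let $s_i^+(\bb,\bv)=\max\{s_i(\bb,\bv),0\}$ if $\bw_i'\bv\neq0$, and $s_i^+(\bb,\bv)=0$ otherwise. Let $u_j(\bb,\bv)$ be the $j$th largest of these $n$ numbers, with $u_j=0$ for $j>n$. Set
\[
h=\lfloor n/2\rfloor+1,\qquad U_j(\bb)=\sup_{\bv\in\Sp}u_j(\bb,\bv),\qquad \UF_k(\bb)=U_{h+k}(\bb)\quad(k=0,1,\dots).
\]
We call $\UF_k$ the \emph{unfitness relaxed by $k$ ranks}. It is large when, in some direction, a strict majority of the observations and $k$ further ones have large positive ratios $s_i$.

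\head{Proposition 2.1}
For all $\bb,\bg\in\R^p$ and $k\ge0$,
\begin{itemize}
\item[(i)] $\UF_k(\bb)\le\UF_0(\bb)\le\UF(\bb)$;
\item[(ii)] $\|\bb-\bg\|\le\UF(\bb)+\UF(\bg)$.
\end{itemize}
Moreover, the infimum $\UF^*$ is attained.

\head{Proof:}
If $u_h(\bb,\bv)=s>0$, then more than half of the ratios are at least $s$, and so is their median. This gives (i). For $\bg\ne\bb$ and $\bv=(\bg-\bb)/\|\bg-\bb\|$,
\begin{equation}\label{shift}
s_i(\bb,\bv)=s_i(\bg,\bv)+\|\bg-\bb\|\qquad\text{whenever }\bw_i'\bv\ne0 .
\end{equation}
Taking medians gives (ii). Finally, UF is a supremum of continuous functions of $\bb$, so it is lower semicontinuous. Its sublevel sets are bounded by (ii). \pend

\head{Remarks 2.1}
\begin{itemize}
\item[(I)] The argument for (ii) is that of MY93.
\item[(II)] $\UF_0$ differs from UF only by conventions. If the sample is in general position and no residual of $\bb$ vanishes, then $\UF(\bb)\le U_{\lceil n/2\rceil}(\bb)$. Indeed, an arbitrarily small tilt of $\bv$ makes all the undefined ratios large and positive. For odd $n$ this gives $\UF_0(\bb)=\UF(\bb)$. Only the inequality in (i) is used below.
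\end{itemize}

\section{Fits that are deep in both senses}

\subsection{A local centerpoint theorem}

The first proposition is a standard consequence of the decomposition of a polyhedron. Throughout, ``between'' includes the endpoints.

\head{Proposition 3.1}
Let $\bg\in\R^p$.
\begin{itemize}
\item[(i)] There is a $\bz$ such that $\bg-\bz$ lies in the convex hull of the elemental fits and $r_i(\bg)\bw_i'\bz\le0$ for all $i$.
\item[(ii)] There is an elemental fit $\bt$ such that $r_i(\bt)$ lies between $0$ and $(p+1)r_i(\bg)$ for all $i$. It satisfies $\RD(\bt)\ge\RD(\bg)$ and $U_j(\bt)\le(p+1)U_j(\bg)$ for all $j$.
\end{itemize}

\head{Proof:}
Consider the polyhedron of all $\bt$ with $r_i(\bt)\ge0$ whenever $r_i(\bg)\ge0$, and $r_i(\bt)\le0$ whenever $r_i(\bg)\le0$. It contains $\bg$. Since the design has full rank, it contains no line, and its vertices are elemental fits. By the theorems of Minkowski--Weyl and Carath\'eodory,
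\[
\bg=\sum_{l=0}^p\lambda_l\bt_l+\bz,\qquad \lambda_l\ge0,\quad\sum_l\lambda_l=1,
\]
where the $\bt_l$ are vertices and $\bz$ is in the recession cone. This proves (i).

In $r_i(\bg)=\sum_l\lambda_lr_i(\bt_l)-\bw_i'\bz$, every nonzero summand has the sign of $r_i(\bg)$. Let $\bt$ be a vertex with $\lambda_l\ge1/(p+1)$. Then $r_i(\bt)=\kappa_ir_i(\bg)$ with $0\le\kappa_i\le p+1$. Hence $A(\bt,\bv)\supseteq A(\bg,\bv)$ and $s_i^+(\bt,\bv)\le(p+1)s_i^+(\bg,\bv)$, which proves (ii). \pend

Fix an integer $d$ with $1\le d\le\lceil n/(p+1)\rceil$, so that $(p+1)(d-1)<n$. Call a vector $\bv$ \emph{shallow at} $\bg$ if $|A(\bg,\bv)|\le d-1$. Such a vector exists exactly when $\RD(\bg)<d$. The pairs $(\bg,\bv)$ with $\bv$ shallow at $\bg$ form an open set, since the condition says that $n-d+1$ of the products $r_i(\bg)\bw_i'\bv$ are negative. Let $\mathcal C(\bg)$ be the set of nonempty finite sums of positive multiples of vectors shallow at $\bg$.

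\head{Proposition 3.2}
We have $\mathbf 0\notin\mathcal C(\bg)$. Every vector of $\mathcal C(\bg)$ has nonnegative coordinates in some basis $\bv_1,\dots,\bv_p$ of vectors shallow at $\bg$.

\head{Proof:}
Suppose $\mathbf 0\in\mathcal C(\bg)$. By Carath\'eodory's theorem, $\mathbf 0$ is a convex combination of at most $p+1$ shallow vectors $\bv_l$. Since $(p+1)(d-1)<n$, some $i$ belongs to none of the sets $A(\bg,\bv_l)$. Then $r_i(\bg)\bw_i'\bv_l<0$ for all $l$, and taking the convex combination gives $0<0$.

By Carath\'eodory's theorem for cones, a vector of $\mathcal C(\bg)$ is a positive combination of linearly independent shallow vectors. The shallow vectors form a nonempty open set, so they span $\R^p$ and can be used to complete a basis. \pend

\head{Theorem 3.1}
Let $\bb\in\R^p$, $1\le d\le\lceil n/(p+1)\rceil$ and $N=n-p(d-1)$. There is a fit $\bg$ with $\RD(\bg)\ge d$ that has all three of the following properties.
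\begin{itemize}
\item[(i)] For at least $N$ indices $i$, the residual $r_i(\bg)$ lies between $0$ and $r_i(\bb)$.
\item[(ii)] $\|\bg-\bb\|\le U_N(\bb)$.
\item[(iii)] $u_{j+(p-1)(d-1)}(\bg,\bv)\le u_j(\bb,\bv)$ for every $\bv\in\Sp$ and every $j\ge d$.
\end{itemize}

\head{Proof:}
Let
\[
G=\{\bg:\ \bb-\bg\in\mathcal C(\bg)\},\qquad F=\overline G\cup\{\bb\}.
\]
We show that every point of $F$ satisfies (i)--(iii), and that some point of $F$ has RD at least $d$.

\medskip\noindent\emph{Step 1: every point of $F$ satisfies (i)--(iii).}
Each property defines a closed set of fits $\bg$. For (iii), this is because $u_j(\cdot,\bv)$ is continuous for fixed $\bv$. All three properties hold at $\bg=\bb$. It therefore suffices to treat $\bg\in G$.

By Proposition 3.2, $\bg\neq\bb$ and $\bb-\bg=\sum_{l=1}^pc_l\bv_l$, where $c_l\ge0$ and the $\bv_l$ form a basis of vectors shallow at $\bg$. Put $A_l=A(\bg,\bv_l)$, so that $|A_l|\le d-1$.

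At least $N$ indices lie outside $\bigcup_lA_l$. For each of them $r_i(\bg)\bw_i'(\bg-\bb)>0$, so the two terms of
\[
r_i(\bb)=r_i(\bg)+\bw_i'(\bg-\bb)
\]
have the same sign. This proves (i). In the direction $\bv=(\bg-\bb)/\|\bg-\bb\|$ these indices have $s_i(\bg,\bv)>0$. By (\ref{shift}) they have $s_i(\bb,\bv)>\|\bg-\bb\|$, which proves (ii).

For (iii), take any unit vector $\bv=\sum_lb_l\bv_l$. Suppose first that all $b_l\ge0$. Then $r_i(\bg)\bw_i'\bv<0$ outside $\bigcup_lA_l$, so at most $p(d-1)$ of the numbers $s_i^+(\bg,\bv)$ are positive. Since $j+(p-1)(d-1)>p(d-1)$, the left side of (iii) is zero.

Suppose now that some $b_l<0$. Let $\tau=\min\{c_l/|b_l|:\ b_l<0\}\ge0$, attained at $l_0$, and put
\[
\bz=\bb-\bg+\tau\bv=\sum_{l\ne l_0}(c_l+\tau b_l)\bv_l .
\]
The coefficients are nonnegative, so $r_i(\bg)\bw_i'\bz\le0$ for all $i\notin\bigcup_{l\ne l_0}A_l$. Take such an $i$ with $s_i^+(\bg,\bv)>0$. Then $\bw_i'\bv$ has the sign of $r_i(\bg)$, so $\bw_i'\bz/\bw_i'\bv\le0$ and
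\[
s_i(\bb,\bv)=s_i(\bg,\bv)+\tau-\frac{\bw_i'\bz}{\bw_i'\bv}\ \ge\ s_i(\bg,\bv).
\]
Thus $s_i^+(\bg,\bv)\le s_i^+(\bb,\bv)$ for all but at most $(p-1)(d-1)$ indices. This proves (iii).

\medskip\noindent\emph{Step 2: some point of $F$ has RD at least $d$.}
Let $B$ be a closed ball that contains $\bb$ and all points within distance $1$ of the convex hull of the elemental fits. For $\g\in B$ define the open set
\[
O_{\g}=\{\bg:\ \bg-\g\text{ is shallow at }\bg\}.
\]
Every $\bg$ with $\RD(\bg)<d$ lies in one of these sets. To see this, take a unit vector $\bv$ shallow at $\bg$, take $\bz$ from Proposition 3.1(i), and put $\g=\bg-\bz-\bv\in B$. Then $A(\bg,\bg-\g)=A(\bg,\bz+\bv)\subseteq A(\bg,\bv)$.

Assume that all points of $F$ have RD less than $d$. Then $B$ is covered by the open set $\R^p\setminus F$ and finitely many sets $O_{\g_1},\dots,O_{\g_M}$. Let $\varphi_0,\varphi_1,\dots,\varphi_M$ be a partition of unity on $B$ subordinate to this cover. The map
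\[
\bg\mapsto\varphi_0(\bg)\bb+\sum_{l=1}^M\varphi_l(\bg)\g_l
\]
sends $B$ continuously into itself. By Brouwer's theorem it has a fixed point $\bg$, at which
\[
\varphi_0(\bg)(\bb-\bg)=\sum_{l=1}^M\varphi_l(\bg)(\bg-\g_l).
\]
Each vector $\bg-\g_l$ with $\varphi_l(\bg)>0$ is shallow at $\bg$. If $\varphi_0(\bg)=0$, then $\mathbf 0\in\mathcal C(\bg)$, contrary to Proposition 3.2. Hence $\varphi_0(\bg)>0$, and so $\bg\notin F$. But $\varphi_0(\bg)=1$ gives $\bg=\bb$, and $0<\varphi_0(\bg)<1$ gives $\bg\in G$. In both cases $\bg\in F$, a contradiction. \pend

\head{Remarks 3.1}
\begin{itemize}
\item[(I)] Taking $d=\lceil n/(p+1)\rceil$ and ignoring (i)--(iii) gives the theorem of ABET00 and Mizera (2002). The use of Brouwer's theorem for regression depth goes back to ABET00, who applied it to a different map. Cones spanned by $p$ directions also appear in the contractibility argument of SS23. The new elements are the set $G$, which ties the deep fit to $\bb$, and the removal of one basis vector in the proof of (iii), which replaces $p$ by $p-1$.
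\item[(II)] For location depth, a deep point inside a prescribed convex set can be found with Helly's theorem; see Mustafa and Ray (2009) for related results. That argument is not available here, since regression depth regions need not be convex.
\item[(III)] Property (iii) holds direction by direction. It is therefore preserved when the directions are given positive weights, as happens under a change of units of $\bx$ or under the normalization of MY93. Property (i) applies to residual criteria such as least trimmed squares: the $j$th smallest absolute residual of $\bg$ is at most the $(j+p(d-1))$th smallest of $\bb$, for $j\le N$.
\end{itemize}

\subsection{Application to the PRD induced median}

For an integer $k\ge0$ define
\[
d(k)=\begin{cases}
\lceil (k+1)/(p-1)\rceil&\text{if }h+k\le pn/(p+1),\\[1ex]
\lceil n/(p+1)\rceil&\text{if }h+k> pn/(p+1).
\end{cases}
\]

\head{Theorem 3.2}
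For every sample with a design of full rank, the following hold.
\begin{itemize}
\item[(i)] For each $k\ge0$ there is a fit $\bg$ with
\[
\RD(\bg)\ge d(k)\qquad\text{and}\qquad\UF_k(\bg)\le\UF^*.
\]
There is also an elemental fit $\bt$ with $\RD(\bt)\ge d(k)$ and $\UF_k(\bt)\le(p+1)\UF^*$.
\item[(ii)] For each $\bb$, and in particular for $\bb=\bb^*_{PRD}$, there is a fit $\bg$ with
\[
\RD(\bg)\ge\lceil n/(2p)\rceil\qquad\text{and}\qquad\|\bg-\bb\|\le\UF(\bb).
\]
\end{itemize}

\head{Proof:}
(i) Suppose $h+k\le pn/(p+1)$, and put $d=d(k)=\lfloor k/(p-1)\rfloor+1$. Since $h>n/2$,
\[
(p-1)(d-1)\le k<\frac{(p-1)n}{2(p+1)}.
\]
Thus $d\le\lceil n/(p+1)\rceil$ and $d\le h$. Apply Theorem 3.1(iii) with $\bb=\bb^*_{PRD}$ and $j=h$. With Proposition 2.1 this gives
\[
\UF_k(\bg)\le U_{h+(p-1)(d-1)}(\bg)\le U_h(\bb^*_{PRD})\le\UF^*.
\]

Suppose $h+k>pn/(p+1)$. Take any $\bg$ with $\RD(\bg)\ge\lceil n/(p+1)\rceil$. In each direction $\bv$, the number of positive ratios is $n-|A(\bg,-\bv)|\le pn/(p+1)<h+k$. Hence $\UF_k(\bg)=0$.

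In both cases Proposition 3.1(ii) supplies $\bt$.

(ii) For $d=\lceil n/(2p)\rceil$ we have $p(d-1)<n/2$, so $N\ge h$. Theorem 3.1(ii) gives $\|\bg-\bb\|\le U_h(\bb)\le\UF(\bb)$. \pend

\head{Remarks 3.2}
\begin{itemize}
\item[(I)] Part (i) compares the relaxed unfitness of $\bg$ with the minimum of the original unfitness. It does not say that $\bg$ minimizes $\UF_k$.
\item[(II)] For every $\bb_0$, Proposition 2.1(ii) gives $\|\bb^*_{PRD}-\bb_0\|\le2\UF(\bb_0)$. Let $\bg^*$ be a point nearest to $\bb^*_{PRD}$ in the closed set $\{\RD\ge n/(2p)\}$. Part (ii) gives $\|\bg^*-\bb_0\|\le3\UF(\bb_0)$. Any error or bias bound derived from the first inequality therefore holds for $\bg^*$ with an extra factor $3/2$.
\end{itemize}

\section{Examples}

A single family of samples shows that neither constant in Theorem 3.2, $1/(p-1)$ or $1/(2p)$, can be improved. The samples lie on the moment curve, which RH99 used to bound the maximum RD. We place the points on three widely separated scales in order to control the unfitness as well.

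\subsection{On samples from the moment curve}

For $0<t_1<\dots<t_n$ and $n>p$, let
\begin{equation}\label{moment}
\bw_i=(1,t_i,\dots,t_i^{p-1})',\qquad y_i=t_i^p .
\end{equation}
This sample is in general position, by the Vandermonde determinant, and $S_y>0$. Identify $\bv\in\R^p$ with the polynomial $v(t)$ of degree less than $p$ that has $\bv$ as its coefficient vector. Then $\bw_i'\bv=v(t_i)$, and $r_i(\bg)=R(t_i)$ for the monic polynomial $R(t)=t^p-\gamma(t)$.

Suppose $R$ has $p$ distinct real roots $\rho_1<\dots<\rho_p$. They cut the line into open intervals $I_0,\dots,I_p$, numbered from left to right. Define
\[
Q_0(t)=t-\rho_1,\qquad Q_l(t)=(t-\rho_l)(t-\rho_{l+1})\quad(0<l<p),\qquad Q_p(t)=\rho_p-t.
\]
Then $Q_l$ is negative exactly on $I_l$, and $R/Q_l$ is a polynomial of degree less than $p$.

\head{Proposition 4.1}
Let $\bg$ be any fit to the sample (\ref{moment}).
\begin{itemize}
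\item[(i)] If $\RD(\bg)>p$, then $R$ has $p$ distinct real roots, and each $I_l$ contains at least $\RD(\bg)-p$ of the $t_i$.
\item[(ii)] $\RD(\bg)\le(n+1)/(p+1)+p-1$.
\item[(iii)] If $p\le M<n$ and $1+\|\bg\|<t_{M+1}$, then $\RD(\bg)\le M/p+p-1$.
\end{itemize}

\head{Proof:}
Let $n_0\le p$ be the number of zero residuals. If $R$ does not have $p$ distinct real roots, let $v(t)=-\prod(t-\rho)$, the product being over the real roots of odd multiplicity. Its degree is less than $p$, and $Rv<0$ wherever $R\ne0$. Hence $\RD(\bg)\le n_0\le p$.

Otherwise take $v=-R/Q_l$. Then $Rv\ge0$ only on $I_l$ and at the roots. Hence $I_l$ contains at least $\RD(\bg)-n_0$ of the $t_i$. This proves (i).

The bounds in (ii) and (iii) are at least $p$, so we may assume $\RD(\bg)>p$. Counting all points gives $(p+1)(\RD(\bg)-n_0)+n_0\le n$, which implies (ii). In (iii), Cauchy's bound on roots gives $\rho_p\le1+\|\bg\|<t_{M+1}$. Counting the points in $I_0,\dots,I_{p-1}$ and at the roots gives $p(\RD(\bg)-n_0)+n_0\le M$, which implies (iii). \pend

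\head{Example 4.1}
Let $q=h+p-1$, and assume $q<n$. For an integer $0\le a\le q$ and for $0<\varepsilon<1/(8n)$, put $T=\varepsilon^{-3}$ and take the sample (\ref{moment}) with
\[
t_i=\begin{cases}
i\varepsilon,&1\le i\le a,\\
i,&a<i\le q,\\
iT,&q<i\le n.
\end{cases}
\]

\head{Proposition 4.2}
In Example 4.1, $\UF^*\le\UF(\mathbf 0)\le L:=p(n+1)^{2p-1}$, for all $a$ and $\varepsilon$.

\head{Proof:}
For distinct $i,j\le q$ we have $t_i\le n$ and $|t_i-t_j|\ge t_i/n$. Let $J\subseteq\{1,\dots,q\}$ have $p$ elements. For $i\in J$, the coefficient vector of the Lagrange polynomial $\prod_{j\in J\setminus\{i\}}(t-t_j)/(t_i-t_j)$ has norm at most $(n+1)^{p-1}(n/t_i)^{p-1}$.

If a unit vector $\bv$ had $|v(t_i)|\le t_i^p/L$ for all $i\in J$, Lagrange interpolation would give
\[
1=\|\bv\|\le\sum_{i\in J}\frac{t_i\,n^{p-1}(n+1)^{p-1}}{L}<1 .
\]
So in each direction at least $q-(p-1)=h$ of the ratios $s_i(\mathbf 0,\bv)=t_i^p/v(t_i)$ are defined and lie in $[-L,L]$. They are more than half of all the defined ratios, so the median lies in $[-L,L]$. \pend

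\subsection{On the sharpness of the trade-off}

\head{Theorem 4.1}
Let $C\ge1$ be arbitrary.
\begin{itemize}
\item[(i)] Let $k\ge0$ and $h+k\le p(n-p)/(p+1)$. There is a sample in general position, with $0<\UF^*<\infty$, on which
\[
\UF_k(\bg)\le C\,\UF^*\quad\Longrightarrow\quad\RD(\bg)\le\frac{k+1}{p-1}+p+2 .
\]
\item[(ii)] Let $n\ge2p+1$. There is a sample in general position, with $\UF^*<\infty$, on which, for every choice of $\bb^*_{PRD}$,
\[
\|\bg-\bb^*_{PRD}\|\le C\,\UF^*\quad\Longrightarrow\quad\RD(\bg)\le\frac n{2p}+p .
\]
\end{itemize}

\head{Proof:}
(i) The hypothesis gives $h+k<n-p$. Hence $q<n$ and $k<n-h-p<h-p$. So $a=k+2p-1$ satisfies $a<q$. Take Example 4.1 with this $a$ and with $\varepsilon<1/(8nCL)$.

By Proposition 4.1(ii), every fit has at least $n-\RD\ge p(n-p)/(p+1)\ge h$ positive ratios in some direction. So UF is positive everywhere, and Propositions 2.1 and 4.2 give $0<\UF^*\le L$.

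Let $\bg$ satisfy
\[
\RD(\bg)>\frac{k+1}{p-1}+p+2=\frac a{p-1}+p .
\]
It suffices to show that $\UF_k(\bg)\ge1/(8n\varepsilon)$, since this exceeds $CL$. By Proposition 4.1(i), each $I_l$ contains more than $a/(p-1)$ points. In particular $\rho_1>0$. Also $I_0,\dots,I_{p-2}$ together contain more than $a$ points, so $\rho_{p-1}>t_{a+1}\ge2$.

\medskip\noindent\emph{Case 1: $\rho_p\le T/2$.}
Take $v(t)=t\prod_{l=1}^{p-2}(t-\rho_l)$. It is monic of degree $p-1$, so $\|\bv\|\ge1$. It vanishes at no more than $p-2$ of the $t_i$. At the others,
\[
s_i(\bg,\bv/\|\bv\|)=\|\bv\|\,\frac{(t_i-\rho_{p-1})(t_i-\rho_p)}{t_i}.
\]
For $i\le a$ we have $t_i\le n\varepsilon\le1$, and the ratio is at least $1/(n\varepsilon)$. For $i>q$ we have $t_i\ge T\ge2\rho_p$, and the ratio is at least $T/4\ge1/(n\varepsilon)$. The number of such indices is at least
\[
a+(n-q)-(p-2)=k+n-h+2\ge h+k .
\]
Hence $\UF_k(\bg)\ge1/(n\varepsilon)$.

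\medskip\noindent\emph{Case 2: $\rho_p>T/2$.}
The $t_i$ are at least $\varepsilon$ apart, so for each $l<p$ at most one of them has $|t_i-\rho_l|<\varepsilon/2$. At most one has $|t_i-\rho_p|<T/4$, because $t_i\le n\le T/4$ for $i\le q$ and the other points are $T$ apart. Discard exactly $p$ indices, including all of these.

Some $I_l$ contains at most $(n-p)/(p+1)$ of the remaining points. Take $v=R/Q_l$. At least $p(n-p)/(p+1)\ge h+k$ remaining points lie outside $I_l$, and at each of them
\[
s_i(\bg,\bv/\|\bv\|)=\|\bv\|\,Q_l(t_i)>0 .
\]
If $l\le p-2$, then $Q_l(t_i)\ge\varepsilon^2/4$. In this case $v$ is monic, its roots are positive, and $\rho_p$ is one of them. So $\|\bv\|$ is at least the sum of the roots, which exceeds $T/2$. If $l\ge p-1$, then $Q_l(t_i)\ge(T/4)(\varepsilon/2)$ and $\|\bv\|\ge1$. In both cases the ratios are at least $T\varepsilon^2/8=1/(8\varepsilon)$. Hence $\UF_k(\bg)\ge1/(8\varepsilon)$, and (i) is proved.

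\medskip
(ii) Here $q=\lfloor n/2\rfloor+p<n$. Take Example 4.1 with $a=0$ and with $\varepsilon$ so small that $T>1+(C+2)L$. Propositions 2.1(ii) and 4.2 give $\|\bb^*_{PRD}\|\le2L$. Every $\bg$ in question thus has $\|\bg\|\le(C+2)L$. Proposition 4.1(iii) with $M=q$ gives $\RD(\bg)\le q/p+p-1\le n/(2p)+p$. \pend

\head{Corollary 4.1}
Let $n\ge2p+10$ and $C\ge1$. There is a sample in general position on which every fit with $\UF(\bg)\le C\,\UF^*$ has $\RD(\bg)\le p+3$. This applies in particular to every PRD median of that sample.

\head{Proof:}
The inequality $n/2+1\le p(n-p)/(p+1)$ is equivalent to $n\ge2p+4+6/(p-1)$, so it holds. Apply Theorem 4.1(i) with $k=0$, and use $\UF_0\le\UF$. \pend

\head{Remarks 4.1}
\begin{itemize}
\item[(I)] Let $D(n,k,C)$ be the largest $d$ such that every sample in general position has a fit with $\RD\ge d$ and $\UF_k\le C\,\UF^*$. For $C\ge1$, Theorems 3.2(i) and 4.1(i) and Proposition 4.1(ii) give
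\[
d(k)\le D(n,k,C)\le d(k)+p+2 .
\]
The lower bound holds for all $k$. The upper bound is proved except when $p(n-p)/(p+1)<h+k\le pn/(p+1)$, which excludes at most $p$ values of $k$.
\item[(II)] Consequently, for fixed $p$ and $k/n\to\kappa$,
\[
\frac{D(n,k,C)}n\longrightarrow
\begin{cases}
\kappa/(p-1),&\kappa<\kappa_p,\\
1/(p+1),&\kappa>\kappa_p,
\end{cases}
\qquad\kappa_p=\frac{p-1}{2(p+1)} .
\]
The limit does not depend on $C$. It doubles at $\kappa_p$, beyond which the relaxed unfitness of every RD median is zero. In simple regression, each rank buys one unit of RD until $k$ is about $n/6$.
\end{itemize}

\section{Estimators with guaranteed regression depth}

The RD median always has RD at least $n/(p+1)$, but its guaranteed breakdown point is low. The PRD median has a high breakdown point, but by Corollary 4.1 its RD can stay bounded as $n$ grows. We now determine which combinations of the two properties are possible.

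An estimator \emph{resists $m$ outliers} at a sample if it stays bounded when any $m$ observations are replaced arbitrarily. A regression equivariant estimator can resist at most $\lfloor(n-p)/2\rfloor$ outliers (Rousseeuw and Leroy (1987), Chapter 3). For $1\le m\le\lfloor(n-p)/2\rfloor$ put
\[
d_m=\min\Big\{\Big\lfloor\frac{n-m}p\Big\rfloor,\ \Big\lceil\frac n{p+1}\Big\rceil\Big\}.
\]
Among the elemental fits with RD at least $d_m$, let $\widetilde\bb_m$ minimize the $(m+p)$th smallest absolute residual. Break ties by the lexicographic order of the index sets that define the fits. This is the elemental form of a least quantile of squares estimator (Rousseeuw (1984)), with a depth constraint added.

\head{Theorem 5.1}
Let $1\le m\le\lfloor(n-p)/2\rfloor$.
\begin{itemize}
\item[(i)] At every sample with a design of full rank, $\widetilde\bb_m$ exists and has RD at least $d_m$. It is regression, scale and affine equivariant, and it resists $m$ outliers at every sample in general position.
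\item[(ii)] Any estimator, equivariant or not, that resists $m$ outliers at every sample in general position has RD at most $d_m+p-1$ at some sample in general position.
\end{itemize}

\head{Proof:}
(i) An elemental fit with RD at least $d_m$ exists by Theorem 3.1 and Proposition 3.1(ii). Elemental fits are equivariant. The three kinds of transformation preserve their RD and multiply all their absolute residuals by a common factor. So $\widetilde\bb_m$ is equivariant.

Fix a sample in general position. Below, ``bounded'' means bounded by a constant that depends only on this sample. Any $p$ of its $\bw_i$ are linearly independent, so a fit with bounded residuals at $p$ original observations is bounded.

Replace $m$ observations. The new design still has full rank. Apply Theorem 3.1(i) to the new sample, with $\bb=\mathbf 0$ and $d=d_m$, and then apply Proposition 3.1(ii). We obtain an elemental fit $\bt$ with $\RD(\bt)\ge d_m$ and with $|r_i(\bt)|\le(p+1)|y_i|$ for at least
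\[
n-p(d_m-1)\ge m+p
\]
indices. At least $p$ of these belong to original observations, so $\bt$ is bounded. Hence all $n-m\ge m+p$ retained observations have bounded residuals at $\bt$.

By its definition, $\widetilde\bb_m$ then has $m+p$ bounded residuals. At least $p$ of them belong to original observations, so $\widetilde\bb_m$ is bounded.

(ii) Start from the sample (\ref{moment}) with $t_i=i$. Move its last $m$ points along the curve to $t_i=iT$, where $T>1$. The new sample is in general position, and its estimate $\bg$ is bounded uniformly in $T$. For large $T$, Proposition 4.1(iii) with $M=n-m$ gives $\RD(\bg)\le\lfloor(n-m)/p\rfloor+p-1$. Proposition 4.1(ii) gives $\RD(\bg)\le\lceil n/(p+1)\rceil+p-1$. \pend

\head{Remarks 5.1}
\begin{itemize}
\item[(I)] For fixed $p$ and $m/n\to\alpha\le1/2$, the best guaranteed value of $\RD/n$ tends to $\min\{(1-\alpha)/p,\ 1/(p+1)\}$. Robustness thus costs no depth up to $\alpha=1/(p+1)$. At the maximal breakdown point the value is $1/(2p)$.
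\item[(II)] Applying the usual centerpoint theorem to the uncontaminated observations gives a bounded fit with RD only about $(n-m)/(p+1)$. In simple regression at the maximal breakdown point this is $n/6$, whereas Theorem 5.1 gives the optimal $n/4$.
\end{itemize}

\section{Concluding comments}

The agreement between the two depths in the example of Z20 is not guaranteed. On some samples in general position, every fit that is close to optimal for PRD has almost no regression depth. A deep fit can always be recovered by lowering the median in the unfitness by about $p-1$ ranks per unit of depth, within the range of Theorem 3.2. One with RD at least $n/(2p)$ can also be found within distance $\UF^*$ of the PRD median. Both constants are optimal.

These are worst-case statements. The samples of Section 4 have very uneven designs, and we make no claim that the conflict is typical under a regular model. The proof of Theorem 3.1 uses a fixed point and gives no fast algorithm. The elemental fits in Theorems 3.2 and 5.1 can be found by examining all $\binom np$ subsets, but a random list of subsets such as the one in Z20 need not contain them. Whether they can be found in nearly linear time for $p=2$ is left open.

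\end{document}
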